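# How Much Random Matrix Theory Does Preconditioned Interpolation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amari et al. computed the limiting bias and variance of overparameterized least squares trained by preconditioned gradient descent, and found the best preconditioner for each. We give a short, elementary proof of their result. It never introduces a ridge penalty, and it uses neither a limit theorem for random matrices nor a bound on their extreme singular values. One leave-one-out identity for the projection $Q$ onto the null space of the data, applied twice, determines the risk up to two scalars. These are fixed by $\operatorname{tr}Q=d-n$ and $Q^2=Q$. The optimal preconditioners then follow by completing a square. For bounded covariances, the only outside input is a moment inequality for quadratic forms, and one further lemma removes boundedness.

## 1 Introduction

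An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. For least squares with data $X\in\mathbb R^{n\times d}$ of rank $n$ and labels $y$, the preconditioned update

$$\theta_{k+1}=\theta_k+\eta PX^\top(y-X\theta_k),\qquad \theta_0=0,$$

converges for small $\eta$ to $\hat\theta_P=PX^\top(XPX^\top)^{-1}y$. Gradient descent (GD) takes $P=I$, and natural gradient descent (NGD) takes the inverse population covariance.

The main result of Amari et al. [ABG+20, Theorems 1 and 3] gives the exact bias and variance of $\hat\theta_P$ when $n$ and $d$ grow proportionally. NGD minimizes the variance, whereas the bias is minimized by a preconditioner matched to the signal.

Their proof treats the interpolant as a limit of ridge estimators. It imports limit theorems from [HMRT22, DW18, RM11], combines them with a leave-one-out calculation, differentiates in the ridge parameter, and sends that parameter to zero. Optimality for the bias takes another differentiation, along a path of preconditioners.

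We show that a leave-one-out calculation suffices on its own. Section 3 states the results and Appendix A proves them. The argument has three parts.

1. **One Identity:** The projection $I-Q$ onto the span of the data is a sum of $n$ explicit rank-one matrices. Its trace against a test matrix is therefore a sum of ratios of quadratic forms, and these forms concentrate.
2. **Two Scalars:** Two choices of test matrix give two relations, each with one unknown scalar. The first scalar is determined by the rank of $Q$. The second is the variance itself, and is determined by $Q^2=Q$.
3. **One Square:** The limiting bias of any admissible preconditioner equals the optimal bias plus an explicit mean square.

We prove both theorems in full, with almost sure convergence and slightly weaker spectral assumptions. The extensions in [ABG+20] to early stopping and kernel regression are separate results and are not considered here.

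## 2 Background and Related Works

**Asymptotics of Ridgeless Regression.** The risk formulas in [DW18, ABG+20, WX20, RMR20] rest on limit theorems for resolvents, such as those of [LP11, RM11]. Bach [Bac23] gives a compact treatment. It starts from the known limit of the Stieltjes transform, computes traces of products of two resolvents, and passes to zero ridge. The works [HMRT22, CM24] obtain finite-sample bounds for a fixed signal, which we do not attempt. The former uses a local law. The latter adds samples one at a time and then controls derivatives.

**Analysis of the Null-space Projection.** The closest work is that of Dereziński, Liang, Liao and Mahoney [DLLM20]. They work directly with $Q$ and approximate $\mathbb EQ$, assuming sub-Gaussian concentration and a stable rank above $n$. Our identity (A.2) is the one they use, and our Step 1 is a trace version of their argument. Their theorem is linear in $Q$, while the prediction risk requires second-order quantities.

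Simon et al. [SDKD23] derive the risk non-rigorously. They fix the first scalar by $\operatorname{tr}(I-Q)=n$, as we do, and then differentiate in the eigenvalues. Our Step 2 is instead a zero-ridge counterpart of the two-resolvent calculation. We have not seen it closed by $Q^2=Q$ elsewhere.

**Optimal Preconditioners.** Oravkin and Rebeschini [OR21] find the best interpolant linear in $y$ at finite $n$. For the bias, their optimum is the full prior covariance, which need not belong to the class considered in [ABG+20]. Our identity (3.5) solves the problem within that class. The one-line bound on the variance is the Jensen argument of [ABG+20].

## 3 Asymptotic Risk via the Null-space Projection

Let $y_i=x_i^\top\theta^*+\varepsilon_i$ and $x_i=\Sigma_X^{1/2}z_i$ for $i\le n$. The entries of the $z_i\in\mathbb R^d$ are i.i.d. from a fixed law with mean 0, variance 1 and finite 12th moment. The noise is i.i.d. with mean 0 and variance $\sigma^2$, and $\mathbb E[\theta^*\theta^{*\top}]=\Sigma_\theta/d$. Features, noise and signal are independent. Conditionally on $X$, the risk is the sum of

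$$B(\hat\theta_P)=\mathbb E_{\theta^*}\big\|\theta^*-\mathbb E_\varepsilon\hat\theta_P\big\|_{\Sigma_X}^2\qquad\text{and}\qquad V(\hat\theta_P)=\operatorname{tr}\big(\operatorname{Cov}_\varepsilon(\hat\theta_P)\Sigma_X\big).$$

The variance is unchanged if the teacher is nonlinear. For a deterministic positive definite $P$, put

$$\Sigma=P^{1/2}\Sigma_XP^{1/2},\qquad \Theta=P^{-1/2}\Sigma_\theta P^{-1/2}.$$

We call a sequence of matrices *bounded* if their operator norms $\|\cdot\|$ are bounded in $n$.

- **(A1) Proportional Limit:** $n\to\infty$ and $d/n\to\gamma\in(1,\infty)$.
- **(A2) Limiting Spectrum:** The spectral distribution of $\Sigma$ converges weakly to the law of a random variable $\tau\in(0,\infty)$.
- **(A3) Joint Limit:** $\Sigma_X$ and $P$ are diagonal in an orthonormal basis $U$, and $\Theta$ is bounded. Let $e_x,e_\theta,e_{xp}$ be the diagonals of $\Sigma_X,\Sigma_\theta,\Sigma$ in this basis. Their joint empirical law converges weakly to that of $(\upsilon_x,\upsilon_\theta,\tau)\in(0,\infty)^3$.

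These are the assumptions of [ABG+20], where $\tau$ is called $\upsilon_{xp}$, except that we do not require the limits to be bounded above or away from zero. Note that (A3) implies (A2), and that $\Sigma_\theta$ need not be diagonal in $U$.

For $z\le0$, define $m(z)$ as the positive solution of

$$\frac1{m(z)}=-z+\gamma\,\mathbb E\frac{\tau}{1+\tau m(z)}.\tag{3.1}$$

Classically, $m$ is the Stieltjes transform of the limiting spectrum of $XPX^\top/n$ [MP67], but we use only its definition. Put $m_0=m(0)$ and $r=(1+m_0\tau)^{-1}$. Calculus (Appendix A.1) gives

$$\mathbb E\,r=1-\frac1\gamma,\qquad \omega:=\lim_{\lambda\to0_+}\frac{m'(-\lambda)}{m^2(-\lambda)}=\frac1{\gamma\,\mathbb E[r(1-r)]}.\tag{3.2}$$

The matrix $\bar X=XP^{1/2}$ has rows $a_i^\top$ with covariance $\Sigma$. Let $Q$ be the orthogonal projection onto $\ker\bar X$, and let $w_1,\dots,w_n$ be the columns of $W=\bar X^\top(\bar X\bar X^\top)^{-1}$. Then

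$$V(\hat\theta_P)=\sigma^2v,\quad v:=\sum_{i=1}^n w_i^\top\Sigma w_i,\qquad B(\hat\theta_P)=\frac1d\operatorname{tr}(\Theta Q\Sigma Q).\tag{3.3}$$

Write $\langle M\rangle=\frac1n\operatorname{tr}M$ and $R=(I+m_0\Sigma)^{-1}$. One statement covers both terms of the risk.

**Proposition 1.** *Assume (A1–2), and let $M$ be deterministic and bounded. Almost surely, $\bar X$ has rank $n$ for all large $n$, and*

$$1+v\to\omega,\qquad \langle MQ\Sigma Q\rangle-\omega\langle M\Sigma R^2\rangle\to0.$$

### 3.1 The Variance Term: A Flat Spectrum is Optimal

**Theorem 2** (Theorem 1 of [ABG+20]). *Under (A1–2), almost surely,*

$$V(\hat\theta_P)\to\sigma^2\Big(\lim_{\lambda\to0_+}\frac{m'(-\lambda)}{m^2(-\lambda)}-1\Big).$$

*The limit is at least $\sigma^2/(\gamma-1)$, and $P=\Sigma_X^{-1}$ attains this value.*

One may read $r$ as the fraction of an eigendirection that the data leave unlearned. By (3.2), no preconditioner can change its mean. The variance is smallest when $r$ is constant, which is what NGD achieves.

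### 3.2 The Bias Term: The Exact Cost of Mismatch

Let $g=\upsilon_x\upsilon_\theta$. Let $m_*$ and $r_*=(1+m_*g)^{-1}$ be the quantities $m_0$ and $r$ obtained with $g$ in place of $\tau$.

**Theorem 3** (Theorem 3 of [ABG+20], with a remainder). *Under (A1) and (A3), almost surely,*

$$B(\hat\theta_P)\to\lim_{\lambda\to0_+}\frac{m'(-\lambda)}{m^2(-\lambda)}\,\mathbb E\frac{\upsilon_x\upsilon_\theta}{(1+\tau m(-\lambda))^2}=\omega\,\mathbb E[gr^2].\tag{3.4}$$

*Moreover,*

$$\omega\,\mathbb E[gr^2]=\frac1{\gamma m_*}+\frac{\omega}{m_*}\,\mathbb E\frac{(r-r_*)^2}{r_*}.\tag{3.5}$$

*Hence every $P$ satisfying (A3) in the basis $U$ has limiting bias at least $1/(\gamma m_*)$, with equality exactly when $\tau/g$ is constant. The choice $P_*=U\operatorname{diag}(e_\theta)U^\top$ attains this value.*

The last term of (3.5) is a $\chi^2$-type distance between the unlearned fractions under $P$ and under $P_*$.

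## 4 Discussion and Conclusion

A ridge penalty usually serves to keep inverses under control. Here the only random denominators in the leave-one-out identities are the squared distances from one sample to the span of the others. These are of order $n$, because the span misses at least $d-n$ dimensions. Overparameterization thus does the work of the penalty, and no limits need to be exchanged or differentiated.

For bounded $\Sigma$, our one outside input is the concentration of quadratic forms, which the original proof uses alongside its random matrix theorems. Lemma 5 is needed only because (A2) and (A3), read literally, allow eigenvalues to diverge.

Like the original theorem, our argument averages over a prior with bounded $\Theta$. A general fixed signal would need an additional concentration step. It would be interesting to find an equally short proof in that case.

## A Proofs and Derivations

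### A.1 Derivations for Section 3

**The Constants (3.2).** Let $\phi(s)=\gamma\,\mathbb E[s\tau/(1+s\tau)]$. On $(0,\infty)$ this function is smooth, has positive derivative, and increases from $0$ to $\gamma>1$. At $z=-\lambda$, equation (3.1) reads $\lambda m+\phi(m)=1$, so it has a unique positive solution for every $\lambda\ge0$.

By the implicit function theorem, the solution is smooth up to $\lambda=0$, with $m'=m/(\lambda+\phi'(m))$. Now (3.2) follows from $\phi(m_0)=1$ and $m_0\phi'(m_0)=\gamma\,\mathbb E[r(1-r)]$.

**The Risk (3.3).** We have $\hat\theta_P=P^{1/2}Wy$ and $W\bar X=I-Q$. Writing $\theta^*=P^{1/2}\beta$, we get $\hat\theta_P-\theta^*=P^{1/2}(W\varepsilon-Q\beta)$. Hence $V=\sigma^2\operatorname{tr}(W^\top\Sigma W)$ and $B=\mathbb E_\beta[\beta^\top Q\Sigma Q\beta]$, where $\mathbb E[\beta\beta^\top]=\Theta/d$.

### A.2 Proof of Proposition 1

Let $Q_i$ be the orthogonal projection onto $\{a_j:j\ne i\}^\perp$, which is independent of $a_i$. Put $A=RM$, so that

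$$A+m_0\Sigma A=M.$$

The only estimate we need is Lemma 4 below. It says that, almost surely and uniformly in $i$,

$$\tfrac1n a_i^\top Q_ia_i,\qquad \tfrac1n a_i^\top AQ_ia_i,\qquad \tfrac1n a_i^\top AQ_i\Sigma Q_ia_i$$

differ by $o(1)$ from $\langle\Sigma Q\rangle$, $\langle\Sigma AQ\rangle$ and $\langle\Sigma AQ\Sigma Q\rangle$ respectively, and that these three traces are $O(1)$.

**Step 0. The leave-one-out identity.** Since $\tau>0$, there is $b>0$ such that, for large $n$, at most $(d-n)/2$ eigenvalues of $\Sigma R$ lie below $b$. If $\Pi$ projects onto the corresponding eigenvectors, then $\Sigma\succeq\Sigma R\succeq b(I-\Pi)$. As $\operatorname{tr}Q\ge d-n$,

$$t:=\langle\Sigma Q\rangle\ \ge\ \langle\Sigma RQ\rangle\ \ge\ \frac{b(d-n)}{2n},\tag{A.1}$$

which is bounded away from zero. Therefore all the numbers $q_i:=a_i^\top Q_ia_i=n(t+o(1))$ are positive for large $n$, and the $a_i$ are linearly independent.

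The vector $Q_ia_i/q_i$ lies in the span of the data and has inner product $\delta_{ij}$ with $a_j$. These two properties characterize $w_i$. Also, $Q_i-Q$ is the projection onto the line through $Q_ia_i$. Thus

$$I-Q=\sum_{i=1}^nw_ia_i^\top,\qquad w_i=\frac{Q_ia_i}{q_i},\qquad Q=Q_i-Q_ia_iw_i^\top.\tag{A.2}$$

**Step 1. Testing against $A$.** By (A.2) and Lemma 4,

$$\langle A(I-Q)\rangle=\frac1n\sum_i\frac{a_i^\top AQ_ia_i}{q_i}=\frac{\langle\Sigma AQ\rangle}{t}+o(1).$$

Since $A+m_0\Sigma A=M$, this rearranges to

$$\langle MR\rangle-\langle MQ\rangle=\Big(\frac1t-m_0\Big)\langle\Sigma AQ\rangle+o(1).\tag{A.3}$$

Take $M=I$. The left side tends to zero, because $\langle Q\rangle=(d-n)/n\to\gamma-1$ and $\langle R\rangle\to\gamma\,\mathbb E\,r=\gamma-1$. By (A.1), this forces $1/t\to m_0$. Returning to (A.3), we obtain for every bounded deterministic $M$

$$\langle MQ\rangle=\langle MR\rangle+o(1).\tag{A.4}$$

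**Step 2. Testing against $AQ\Sigma$.** In the same way,

$$\begin{aligned}
\langle AQ\Sigma(I-Q)\rangle=\frac1n\sum_ia_i^\top AQ\Sigma w_i
&\overset{(i)}=\frac1n\sum_i\frac{a_i^\top AQ_i\Sigma Q_ia_i}{q_i}-\sum_i\frac{a_i^\top AQ_ia_i}{n}\,w_i^\top\Sigma w_i\\
&\overset{(ii)}=m_0\langle\Sigma AQ\Sigma Q\rangle+o(1)-v\big(\langle\Sigma AQ\rangle+o(1)\big).
\end{aligned}$$

Here (i) is (A.2). In (ii) we used Lemma 4, the limit $1/t\to m_0$, and the fact that the weights $w_i^\top\Sigma w_i$ are nonnegative and sum to $v$.

The left side equals $\langle\Sigma AQ\rangle-\langle AQ\Sigma Q\rangle$. Collect terms using $A+m_0\Sigma A=M$, and apply (A.4) to $\Sigma A=\Sigma RM$, which is bounded because $\|\Sigma R\|\le1/m_0$. This gives

$$\langle MQ\Sigma Q\rangle=(1+v)\big(\langle M\Sigma R^2\rangle+o(1)\big).\tag{A.5}$$

Take $M=I$ again. Since $Q^2=Q$, the left side is $t$, which tends to $1/m_0$. On the right,

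$$\langle\Sigma R^2\rangle\to\gamma\,\mathbb E[\tau r^2]=\frac{\gamma\,\mathbb E[r(1-r)]}{m_0}=\frac1{m_0\omega}.$$

Hence $1+v\to\omega$. Substituting this into (A.5) proves the second claim. ∎

### A.3 Proof of Theorem 2

Proposition 1 and (3.3) give $V(\hat\theta_P)\to\sigma^2(\omega-1)$. By (3.2),

$$\frac1\omega=1-\frac1\gamma-\gamma\operatorname{Var}(r).$$

So $\omega-1\ge1/(\gamma-1)$, with equality when $\tau$ is constant. For $P=\Sigma_X^{-1}$ we have $\tau=1$. ∎

### A.4 Proof of Theorem 3

**The Limit.** Apply Proposition 1 with $M=\Theta$. In the basis $U$ the matrix $\Sigma R^2$ is diagonal, and $\Theta_{jj}e_{xp,j}=e_{x,j}e_{\theta,j}$. Therefore

$$B(\hat\theta_P)=\frac\omega d\sum_{j=1}^d\frac{e_{x,j}e_{\theta,j}}{(1+m_0e_{xp,j})^2}+o(1).\tag{A.6}$$

The summands are at most $\|\Theta\|/m_0$, so the weak convergence in (A3) gives (3.4).

**The Lower Bound.** Since $1/r_*=1+m_*g$ and $\mathbb E\,r_*=\mathbb E\,r$,

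$$\mathbb E\frac{(r-r_*)^2}{r_*}=\mathbb E\big[(1+m_*g)r^2\big]-\mathbb E\,r=m_*\mathbb E[gr^2]-\frac1{\gamma\omega}.$$

This is (3.5). The remainder vanishes exactly when $m_0\tau=m_*g$ almost surely. By uniqueness in (3.1), that holds exactly when $\tau/g$ is constant. For $P_*$ we have $\tau=g$, so $P_*$ minimizes (3.4).

**Validity of the Limit at $P_*$.** If $P_*$ itself satisfies (A3), we are done. It may fail to, since its matrix $\Theta$ is a correlation matrix that need not be bounded. We check that (A.6) still holds for it.

Work in the basis $U$, and let $\Theta$ belong to a preconditioner that does satisfy (A3). Write $\theta^*=P_*^{1/2}\beta$, with $\beta_j=0$ where $e_{\theta,j}=0$, so that $\mathbb E\beta_j^2\le1/d$. Neither Proposition 1 nor the formula $B=\mathbb E_\beta[\beta^\top Q\Sigma Q\beta]$ uses $P^{-1}$, so both apply to $P_*$. Form $\Delta=Q\Sigma Q-\omega\Sigma R^2$ from $P_*$. It is almost surely bounded, by Lemma 5.

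Let $\beta^\delta$ keep only the coordinates of $\beta$ with $\Theta_{jj}\ge\delta$. Then

$$\big\|d\,\mathbb E[\beta^\delta\beta^{\delta\top}]\big\|\le\frac{\|\Theta\|}{\delta},\qquad \limsup_n\mathbb E\|\beta-\beta^\delta\|^2\le\Pr(g\le\delta\tau),$$

where $\tau$ belongs to the same preconditioner as $\Theta$. The first bound and Proposition 1 give $\mathbb E_\beta[\beta^{\delta\top}\Delta\beta^\delta]\to0$. By Cauchy–Schwarz, replacing $\beta^\delta$ by $\beta$ changes this quantity by at most $2\|\Delta\|(\mathbb E\|\beta-\beta^\delta\|^2)^{1/2}$. Letting $\delta\to0$ along a sequence gives $\mathbb E_\beta[\beta^\top\Delta\beta]\to0$, which is (A.6) for $P_*$. Its summands are at most $1/m_*$, so (3.4) follows as before. ∎

### A.5 Auxiliary Lemmas

We use Whittle's inequality [Whi60] (see also [BS10, Lemma B.26]). If $z$ has i.i.d. entries with mean 0, variance 1 and finite 12th moment, then for every deterministic square matrix $N$,

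$$\mathbb E\,|z^\top Nz-\operatorname{tr}N|^6\le C\|N\|_F^6,\tag{A.7}$$

where $C$ depends only on that moment.

**Lemma 4.** *Assume (A1–2), and let $A=RM$ with $M$ deterministic and bounded. Let $G_i$ be one of $Q_i$, $AQ_i$, $AQ_i\Sigma Q_i$, and let $G$ be the same expression with $Q$ in place of $Q_i$. Almost surely, $\langle\Sigma G\rangle=O(1)$ and*

$$\max_{i\le n}\Big|\tfrac1na_i^\top G_ia_i-\langle\Sigma G\rangle\Big|\to0.$$

**Proof.** Choose a constant $K$ such that, almost surely for large $n$, all the events $E_i=\{\|Q_i\Sigma Q_i\|\le K\}$ hold. If $\Sigma$ is bounded, take $K=\sup_n\|\Sigma\|$. Otherwise use Lemma 5.

Write $a_i=Lz_i$ with $L=P^{1/2}\Sigma_X^{1/2}$, so that $LL^\top=\Sigma$. Then $a_i^\top G_ia_i=z_i^\top N_iz_i$, where $N_i=L^\top G_iL$ is one of

$$(Q_iL)^\top(Q_iL),\qquad (L^\top R)M(Q_iL),\qquad (L^\top R)M(Q_i\Sigma Q_i)(Q_iL).$$

We have $\|L^\top R\|^2=\|\Sigma R^2\|\le1/m_0$, and $\|Q_iL\|^2\le K$ on $E_i$. So on $E_i$ we have $\|N_i\|\le C'$ for a constant $C'$, and hence $\|N_i\|_F^2\le C'^2d$.

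Both $N_i$ and $E_i$ are determined by the samples other than $z_i$. For any $\epsilon>0$, (A.7) and Markov's inequality therefore give

$$\sum_{i=1}^n\Pr\big(E_i\cap\{|z_i^\top N_iz_i-\operatorname{tr}N_i|>\epsilon n\}\big)\le n\cdot\frac{CC'^6d^3}{(\epsilon n)^6}=O(n^{-2}).$$

By Borel–Cantelli, $\max_i|z_i^\top N_iz_i-\operatorname{tr}N_i|=o(n)$ almost surely.

Finally, $N=L^\top GL$ also has norm at most $C'$, because $\|QL\|\le\|Q_iL\|$. Since $Q_i-Q$ has rank at most one, $N_i-N$ has rank at most two. Thus $|\operatorname{tr}N_i-\operatorname{tr}N|\le4C'$, and $\operatorname{tr}N=n\langle\Sigma G\rangle$ is $O(n)$. ∎

The last lemma is trivial for bounded $\Sigma$. Its proof is an instance of the small-ball method [KM15].

**Lemma 5.** *Under (A1–2) there is a constant $K$ such that, almost surely, $\max_i\|Q_i\Sigma Q_i\|\le K$ for all large $n$.*

**Proof.** Let $\psi(s)=\min(|s|,1)$, $\mu=\max(3,\mathbb Ez_{11}^4)$ and $p=1/(4\mu)$. Choose $K$ with $\gamma\,\mathbb E[\tau/(\tau+K)]<p^2/32$, and set

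$$T=\{u:\ u^\top\Sigma u=1,\ K\|u\|^2\le1\},\qquad D=\sup_{u\in T}\sum_{j=1}^n\big(\mathbb E\psi(a_j^\top u)-\psi(a_j^\top u)\big).$$

If $T$ is empty, then $\|\Sigma\|\le K$ and there is nothing to prove. For $u\in T$, the variable $a_j^\top u$ has variance 1 and fourth moment at most $\mu$. The Paley–Zygmund inequality gives $\Pr(|a_j^\top u|\ge\frac12)\ge9/(16\mu)$, so $\mathbb E\psi(a_j^\top u)\ge p$.

If $\|Q_i\Sigma Q_i\|>K$ for some $i$, a multiple of the top eigenvector lies in $T$ and is orthogonal to every $a_j$ with $j\ne i$. In that case $D\ge pn-1$.

We show that this is unlikely. The function $\psi$ is 1-Lipschitz with $\psi(0)=0$. With independent random signs $s_j$, and for large $n$,

$$\mathbb ED\overset{(i)}\le2\,\mathbb E\sup_{u\in T}\sum_js_ja_j^\top u\overset{(ii)}\le n\sqrt{8\langle\Sigma(\Sigma+KI)^{-1}\rangle}\le\frac{pn}2.$$

Here (i) is the symmetrization and contraction inequality [BLM13, Section 11.3], and (ii) is Cauchy–Schwarz with $u^\top(\Sigma+KI)u\le2$.

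Changing one sample changes $D$ by at most 1. The bounded differences inequality [BLM13, Section 6.1] thus gives $\Pr(D\ge\mathbb ED+s)\le e^{-2s^2/n}$. With $s=pn/2-1$ these probabilities are summable in $n$, and Borel–Cantelli completes the proof. ∎
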